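\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gb}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\numberwithin{equation}{section}
\title{Score-based generative modeling via confined Langevin diffusions: first-order convergence on every convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confined Langevin diffusion models enforce a constraint by letting a kinetic particle bounce elastically off the boundary. We prove that their force-free splitting sampler converges in total variation with order one, up to logarithms, on every bounded convex domain and for all data with bounded density. The order is optimal. The learned score only has to be accurate in mean square, and no smoothness is required of the data, the score or the boundary. The domain enters the discretization error only through its surface-to-volume ratio. On domains of bounded curvature, convex or not, we obtain the same order with a constant that is polynomial in the dimension and in the logarithm of the density bound. After a slight rounding of the constraint, every distribution on every convex body can therefore be generated with polynomially many score evaluations and no constraint violation.
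\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} noises the data, learns the score of the noised law, and uses it in a discretized reverse dynamics. In $\R^d$ this procedure is well understood. A score that is accurate in mean square suffices for sampling in polynomially many steps \cite{chen}, and the standard sampler has order one in total variation for essentially arbitrary data \cite{liyan}. Guarantees for the kinetic model of \cite{dockhorn} in $\R^d$ are given in \cite{chen,conforti,strasman}, and for overdamped models on manifolds in \cite{xu}.

When the samples must lie in a set $G$, one can reflect an overdamped diffusion \cite{lou,fishman}. The statistical error of that approach is studied in \cite{holk1,holk2}. Nordenh\"og and Sharma \cite{ns} proposed kinetic Langevin dynamics with specular reflection instead. Their samplers alternate billiard flights with Gaussian velocity kicks and perform well in experiments, but the time reversal is derived formally and no sampling error bound is proved. A related splitting model on manifolds without boundary appears in \cite{kong}.

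The closest numerical analysis is \cite{lst}. It proves weak convergence of the \emph{forward} schemes for boundaries of class at least $C^4$, assuming bounds on derivatives of the solution of the Kolmogorov equation. This route is hard to follow for the reverse scheme. Regularity is limited at grazing velocities even for a smooth wall \cite{rw}, and at a general edge of a polytope the billiard flow is discontinuous. To our knowledge, convergence of the reverse scheme has not been proved on any domain with boundary.

\paragraph{Notation.}
The constraint set $G\subset\R^d$ is a bounded Lipschitz domain. We write $n(b)$ for the outward normal at $b\in\partial G$, $\de b$ for surface measure, and $\Lambda=|\partial G|/|G|$. We set $\nu=\mathcal N(0,I_d)$ and $\Gb=\mathcal U(G)\otimes\nu$, where $\mathcal U(G)$ is the uniform law. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors. Let $r$ be the signed distance to $\partial G$, positive in $G$. We call $G$ \emph{$\kappa$-regular} if $r$ is $C^1$ on $\{|r|<1/\kappa\}$ and $\nabla r$ is locally $\kappa$-Lipschitz there. Every bounded $C^2$ domain is $\kappa$-regular for some $\kappa$.

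\paragraph{Contributions.}
We prove \textbf{first-order convergence in total variation} on all convex domains and all $\kappa$-regular domains (Theorem~\ref{thm}). In particular, edges, vertices and grazing collisions do not lower the order. We also prove a mixing bound for the discrete forward chain, which yields \textbf{polynomial complexity for arbitrary data} (Corollary~\ref{cor}).

The proof of Theorem~\ref{thm} uses no regularity theory for PDEs. Between flat mirrors, the state after time $\tau$ depends on the kicks only through two linear statistics. We measure how far a real wall violates this property, and show that the violation is $O(\tau^2)$, although a collision has probability of order $\tau$. On convex domains this follows from the Brunn--Minkowski inequality. A multiscale Hermite expansion converts these estimates into an error $\widetilde O(h^2)$ for one reverse step of size $h$.

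Three ideas are borrowed. Comparison with a Gaussian over a short window is used in \cite{fp,dr} to obtain densities. The killing argument in Proposition~\ref{p:sum} is from \cite{liyan}. The functional in the proof of Proposition~\ref{p:mix} is a variant of the one in \cite{dms}.

We treat the model without external force, and we count score evaluations while taking billiard flights as exact. The polynomial exponents are not optimized.

\section{Confined Langevin diffusion and its time-reversal}

We recall the dynamics in Subsection~\ref{s:dyn} and fix the two numerical schemes in Subsection~\ref{s:sim}.

\subsection{Confined kinetic Langevin diffusion}\label{s:dyn}

With friction $\gamma>0$ and no force, the noising process of \cite{ns} satisfies $\de X_t=V_t\de t$ and
\[
V_t=V_0-\gamma\int_0^tV_s\de s+\sqrt{2\gamma}\,W_t-2\sum_{0<s\le t}\big(n(X_s)\cdot V_{s-}\big)n(X_s)I_{\partial G}(X_s).
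\]
It splits into an Ornstein--Uhlenbeck part and the billiard flow $\Phi_t$. The latter is the step A$_c$ of \cite{lst,ns} with all collisions resolved.

We use the following standard facts. The flow is defined almost everywhere, has finitely many collisions in finite time, and preserves $\Gb$. Under $\Gb$, collisions occur with intensity
\begin{equation}\label{flux}
|G|^{-1}(v\cdot n(b))_+\de b\,\nu(\!\de v)\de t .
\end{equation}
The usual argument \cite[Chapter~6]{cfs} applies to Lipschitz boundaries: the area formula shows that the collision map preserves the flux measure, and Poincar\'e recurrence excludes accumulating collisions.

\subsection{Simulating the dynamics and its time reversal}\label{s:sim}

Let $T=Nh$, $a=e^{-\gamma h}$ and $\sigma^2=1-a^2$.

\paragraph{Forward process.}
With independent $\zeta_k\sim\nu$, the chain $Z_k=(X_k,V_k)$ is
\begin{equation}\label{fwd}
(X_k,V_k^-)=\Phi_h(Z_{k-1}),\qquad V_k=aV_k^-+\sigma\zeta_k .
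\end{equation}
Let $\mu_k$ be its law and $\rho_k$ its Lebesgue density. The velocity score is
\[
s_k^*(z)=\nabla_v\log\rho_k(z)=-\sigma^{-1}\E[\zeta_k\mid Z_k=z].
\]

\paragraph{Reverse process.}
Given measurable estimates $s_k$, draw $(Q_N,P_N)\sim\Gb$. For $k=N,\dots,k_0+1$, with independent $\zeta_k'\sim\nu$, set
\begin{equation}\label{rev}
(Q_{k-1},P_{k-1})=\Phi_{-h}\Big(Q_k,\ a^{-1}\big(P_k+\sigma^2s_k(Q_k,P_k)+\sigma\zeta_k'\big)\Big).
\end{equation}
Let $\hat\mu_k$ be the law of $(Q_k,P_k)$, and let $\delta=k_0h$ be the early stopping time.

These are the schemes [A$_c$OA$_c$] and [A$_c$SOBA$_c$] of \cite{ns} at zero force, with adjacent half flights merged. The coefficient $2\gamma h$ in the S step is written here as $\sigma^2$, which multiplies the network by a constant $1+O(\gamma h)$. The score error is
\[
\es^2=\gamma h\sum_{k=k_0+1}^N\E|s_k(Z_k)-s_k^*(Z_k)|^2 .
\]
Up to normalization, it is the excess score-matching loss on the simulated chain \eqref{fwd}.

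\section{Error of the splitting sampler}

\begin{assumption}\label{ass}
We have $\mu_0\le M\Gb$, $N\ge3$, $1\le k_0<N$ and $\gamma T\ge1$.
\end{assumption}

The first condition holds if $\mu_0=\mu_{\mathrm{data}}\otimes\nu$ and the data density is at most $M/|G|$. Singular data are treated in Section~\ref{s:cx}. Throughout,
\[
D=d+\log(MN).
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{ass},
\[
\TV(\hat\mu_{k_0},\mu_{k_0})\le\TV(\mu_N,\Gb)+\es+CD^2Kh,
\]
where $K$ can be chosen as follows.
\begin{itemize}
\item[(i)] If $G$ is a box, $K=\delta^{-1}+\gamma^2T$.
\item[(ii)] If $G$ is convex, $K=\delta^{-1}+\gamma^2T+M\sqrt d\,\Lambda(\Lambda+\gamma)\,T\log N$.
\item[(iii)] If $G$ is $\kappa$-regular, $K=D\,\Gamma^2\,T\log^2N$, where
\[
\Gamma=\delta^{-1}+\gamma+\gamma^{-1}\kappa^2D^2\log N .
\]
\end{itemize}
\end{theorem}

A convex body that contains a unit ball has $\Lambda\le d$. Thus (ii) is uniform in the curvature, the number of facets and the angles between them. Its constant contains a factor $M$, whereas (i) and (iii) depend only on $\log M$. We do not know whether this factor can be removed.

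\paragraph{Optimality of the order.}
Take $\mu_0=\Gb$ and the exact score $s_k(x,v)=-v$. The flow preserves $\mathcal U(G)\otimes\mathcal N(0,s^2I_d)$ for every $s$. Hence $\hat\mu_{k_0}$ has this form, and \eqref{rev} gives
\[
s^2-1=(e^{2\gamma h}-1)(1-e^{-2\gamma(T-\delta)}).
\]
So on every domain the distance between the joint laws in Theorem~\ref{thm} can be of exact order $h$.

\section{One-step error and the wall defect}

This section reduces Theorem~\ref{thm} to four propositions, which are proved in Appendix~\ref{app}. Assumption~\ref{ass} is in force.

Let $\mathsf Q_k$ be the kernel of \eqref{rev} with $s_k=s_k^*$, and let $e_k=\TV(\mu_k\mathsf Q_k,\mu_{k-1})$.

\begin{proposition}\label{p:sum}
$\TV(\hat\mu_{k_0},\mu_{k_0})\le\TV(\mu_N,\Gb)+\es+\sum_{k=k_0+1}^Ne_k$.
\end{proposition}

Define
\[
g_k(x,v)=\frac{\de\mu_k}{\de\Gb}(x,-v),\qquad Og(x,v)=\int g(x,av+\sigma\xi)\,\nu(\!\de\xi).
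\]
The operator $O$ is self-adjoint in $L^2(\Gb)$, and the flip $v\mapsto-v$ conjugates $\Phi_h$ to $\Phi_{-h}$. Therefore
\begin{equation}\label{rec}
g_k=O(g_{k-1}\circ\Phi_h),\qquad 0\le g_k\le M .
\end{equation}

\paragraph{Free and confined paths.}
Let $z=(x,v)\sim\Gb$ and $\xi_0,\xi_1,\ldots\sim\nu$ be independent. The \emph{free path} $y$ is given by $y(0)=x$, $w_{-1}=v$ and
\[
w_i=aw_{i-1}+\sigma\xi_i,\qquad y'=w_i\ \text{ on }(ih,(i+1)h).
\]
Put $\Psi_j^0=(y(jh),w_{j-1})$.

The \emph{confined path} starts at $z$ and follows the billiard flow. At time $ih$, $i\ge0$, its velocity $V$ is replaced by $aV+\sigma U(ih)\xi_i$. Here $U(t)$ is the product of the reflection matrices met up to time $t$, with the latest on the left. Its velocity is then $U(t)y'(t)$. Let $\Psi_j$ be its state just before the kick at time $jh$. The rotated noises are again independent with law $\nu$. So the confined path has law $\Gb$ at all times, and \eqref{rec} gives
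\begin{equation}\label{mart}
\E[g_{k-j}(\Psi_j)\mid z,\xi_0,\dots,\xi_{i-1}]=g_{k-i}(\Psi_i),\qquad 0\le i\le j\le k .
\end{equation}

Call $j$ \emph{admissible} for $k$ if it is a power of two with $2\le j\le k/2$ and $\gamma jh\le1/2$. For such $j$, the \emph{wall defect} is
\[
\Xi_{k,j}=\inf_{\psi}\E\big|g_{k-j}(\Psi_j)-\psi(z,\Psi_j^0)\big|,
\]
where the infimum is over measurable functions.

\begin{proposition}\label{p:step}
If $J$ is admissible for $k$, then
\[
e_k\le CD^2\Big(J^{-2}+\sum_{j=4,8,\dots,J}j^{-2}\,\Xi_{k,j}\Big).
\]
\end{proposition}

\begin{proposition}\label{p:cvx}
If $G$ is convex and $j$ is admissible for $k$, then
\[
\Xi_{k,j}\le CM\sqrt d\,\Lambda(\Lambda+\gamma)(jh)^2 .
\]
\end{proposition}

\begin{proposition}\label{p:reg}
There is an absolute constant $c_*\in(0,1/2]$ with the following property. If $G$ is $\kappa$-regular, $k>k_0$, and $j\ge2$ is a power of two with $jh\le c_*/\Gamma$, then
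\[
\Xi_{k,j}\le CD\,\Gamma^2(jh)^2\log N .
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
By Proposition~\ref{p:sum}, it suffices to bound $\sum e_k$.

For (i) and (ii), use the largest admissible $J$ for each $k$. Then $J^{-2}\le C(k^{-2}+\gamma^2h^2)$. If there is no admissible $J$, then $e_k\le1\le C(k^{-2}+\gamma^2h^2)$. These terms sum to at most $Ch(\delta^{-1}+\gamma^2T)$. In a box, $\Psi_j$ is obtained by folding $\Psi_j^0$, so $\Xi_{k,j}=0$. For convex $G$, apply Proposition~\ref{p:cvx} at each of the at most $\log_2N$ scales.

For (iii), take the largest $J$ allowed in Proposition~\ref{p:reg}, which is admissible for all $k>k_0$. Then $e_k\le CD^3\Gamma^2h^2\log^2N$. If there is no such $J$, then $h\Gamma\ge c_*/2$ and the claim is trivial.
\end{proof}

\section{Complexity for arbitrary data}\label{s:cx}

It remains to bound $\TV(\mu_N,\Gb)$. Sharper rates than ours are known in continuous time \cite{el,dfz}, but we need an estimate for the chain \eqref{fwd} itself.

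Suppose that for each mean-zero $\psi\in L^2(G)$, the Neumann problem $-\Delta\phi=\psi$ has a solution in $H^2(G)$ with
\begin{equation}\label{neu}
\|\nabla\phi\|_2\le R_G\|\psi\|_2,\qquad\|\nabla^2\phi\|_2\le H_G\|\psi\|_2 .
\end{equation}
Such constants exist for every connected $C^{1,1}$ domain. For convex $G$ one can take $H_G=1$ and $R_G=\operatorname{diam}(G)/\pi$; see \cite[Chapters~2--3]{grisvard} and \cite{pw}.

\begin{proposition}\label{p:mix}
If \eqref{neu} holds, $\gamma h\le1$ and $\mu_0\le M\Gb$, then
\[
\TV(\mu_N,\Gb)\le C\sqrt M\,e^{-cT/t_{\mathrm{mix}}},\qquad t_{\mathrm{mix}}=\frac{d(1+H_G^2)}{\gamma}+\gamma R_G^2 .
\]
\end{proposition}

\begin{corollary}\label{cor}
Let $X\sim\mu_{\mathrm{data}}$ have an arbitrary law on a convex body $\mathcal K$, and let $\eta,\epsilon\in(0,1/2)$. Start \eqref{fwd} from $X_0=(1-\eta)X+\eta Y$ and $V_0\sim\nu$, with $X,Y,V_0$ independent.
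\begin{itemize}
\item[(a)] If $\mathcal K=[0,1]^d$, take $G=(0,1)^d$ and $Y\sim\mathcal U(G)$.
\item[(b)] If $B\subset\mathcal K\subset R\bar B$, with $B$ the open unit ball, take $G=(1-\eta)\mathcal K+\eta B$ and $Y\sim\mathcal U(B)$.
\end{itemize}
There are parameters $\gamma,h,k_0,N$, independent of $\mu_{\mathrm{data}}$, with
\[
N=\widetilde O\Big(\frac{d^2}{\eta\epsilon}\Big)\ \text{ in (a)},\qquad
N=\widetilde O\Big(\frac{d^9R^4}{\eta^4\epsilon}\Big)\ \text{ in (b)},
\]
such that $Q_{k_0}\in\mathcal K$ almost surely and the laws of $Q_{k_0}$ and $X_{k_0}$ are within $\epsilon+\es$ in total variation. The $W_2$ distance between the law of $X_{k_0}$ and $\mu_{\mathrm{data}}$ is at most $2\eta\sqrt d$ in (a) and $3\eta R$ in (b).
\end{corollary}

\begin{proof}
Since $\E|V_k|^2=d$, we have $\E|X_{k_0}-X_0|^2\le\delta^2d$. This gives the $W_2$ bounds for the values of $\delta$ below.

(a) Here $M=\eta^{-d}$. Take $\gamma=1$ and $\delta\in[\eta/2,\eta]$. Given $X$, the coordinates are independent one-dimensional chains with density bound $1/\eta$. Proposition~\ref{p:mix} gives $\TV(\mu_N,\Gb)\le Cd\eta^{-1/2}e^{-cT}$. Choose $T=C\log(d/(\eta\epsilon))$ and apply Theorem~\ref{thm}(i).

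(b) Here $G\subset\mathcal K$, and we can take $M=(R/\eta)^d$. On $\{|r|<\eta/2\}$ we have $r=\eta-\operatorname{dist}(\cdot,(1-\eta)\mathcal K)$, so $G$ is $(2/\eta)$-regular. Take $\gamma=d/\eta$, $\delta\sqrt d\in[\eta/2,\eta]$ and $T=C\gamma R^2\log(M/\epsilon)$. Proposition~\ref{p:mix} gives $\TV(\mu_N,\Gb)\le\epsilon/2$. Moreover $D=\widetilde O(d)$, $\Gamma=\widetilde O(d/\eta)$ and $T=\widetilde O(d^2R^2/\eta)$. The discretization error in Theorem~\ref{thm}(iii) is $\widetilde O(D^3\Gamma^2T^2/N)$, which gives the claim.
\end{proof}

\appendix
\section{Technical results}\label{app}

Throughout, $\tau=jh$ and $\|(x,v)\|_\tau=(|x|/\tau+|v|)/\sqrt{\gamma\tau}$.

\subsection{Estimates for the free path}

Extend $g_{k-2j}$ by zero outside $G\times\R^d$. For every $z\in\R^{2d}$, let $\tilde g(z)$ be the expectation of $g_{k-2j}(\Psi_j^0)$ for the free path started at $z$.

\begin{lemma}\label{l:free}
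Let $j$ be admissible for $k$. Given $z$, the $d$ coordinate pairs of $\Psi_j^0$ are independent Gaussians with a common covariance $\Sigma_j\succeq c\operatorname{diag}(\gamma\tau^3,\gamma\tau)$. Moreover,
\begin{align}
|\tilde g(z)-\tilde g(z')|&\le CM\|z-z'\|_\tau,\label{lip1}\\
|\tilde g(z)-\tilde g(z')|&\le C\sqrt D\,\|z-z'\|_\tau\big(\tilde g(z)+N^{-2}\big)\quad\text{if }\sqrt D\,\|z-z'\|_\tau\le1.\label{lip2}
\end{align}
\end{lemma}

\begin{proof}
Put $t_l=1+a^{-1}+\dots+a^{-l}$. For real $\alpha,\beta$, a coordinate of $\alpha y(\tau)/\tau+\beta w_{j-1}$ has conditional variance
\[
\sigma^2\sum_{l=0}^{j-1}a^{2l}(\alpha t_l/j+\beta)^2 .
\]
Here $a^{2l}\ge1/e$. The numbers $t_l/j$ lie in $[0,e]$ and are $1/j$-separated, so their empirical variance is at least $c$. The expression is therefore at least $c\gamma\tau(\alpha^2+\beta^2)$.

The mean of $\Psi_j^0$ is $(x+h(a+\dots+a^j)v,\,a^jv)$. Differentiating the Gaussian density along $z_s=z+s(z'-z)$ gives
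\[
\Big|\frac{\de}{\de s}\tilde g(z_s)\Big|\le C\|z-z'\|_\tau\,\E\big[|\eta|\,g_{k-2j}(\Psi_j^0)\big],
\]
where the path starts at $z_s$ and $\eta$ is a standard normal variable. This proves \eqref{lip1}. Splitting at $|\eta|=2\sqrt{\log(MN)}$ bounds the expectation by $C\sqrt D(\tilde g(z_s)+N^{-2})$. Gronwall's lemma gives \eqref{lip2}.
\end{proof}

Free and confined paths agree until the first collision. Restarting at $\Psi_j$, we obtain
\begin{equation}\label{next}
|g_{k-j}(\Psi_j)-\tilde g(\Psi_j)|\le M\,\Prob\big(\text{collision in }(\tau,2\tau]\mid z,\xi_0,\dots,\xi_{j-1}\big).
\end{equation}

\paragraph{A candidate for $\psi$.}
For $b\in\partial G$ with normal $n$, define the mirror map
\[
\mathcal R_b(y,w)=\big(y-2((y-b)\cdot n)n,\ w-2(w\cdot n)n\big).
\]
If $y(\tau)\notin G$, let $b_*$ be the first boundary point on the \emph{chord} from $x$ to $y(\tau)$. Put $n_*=n(b_*)$ and $\Psi_j^*=\mathcal R_{b_*}\Psi_j^0$. Then
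\begin{equation}\label{psi}
\psi=g_{k-j}(\Psi_j^0)\ \text{ if }y(\tau)\in G,\qquad\psi=\tilde g(\Psi_j^*)\ \text{ otherwise}
\end{equation}
is a function of $(z,\Psi_j^0)$ with values in $[0,M]$. It equals $g_{k-j}(\Psi_j)$ when there is no collision in $[0,\tau]$.

Suppose that $y(\tau)\notin G$ and that there is exactly one collision in $[0,\tau]$, at $b$ with normal $n$. Then $\Psi_j=\mathcal R_b\Psi_j^0$. With $\bar w=|w_{j-1}|+j^{-1}\sum_{i=0}^{j-1}|w_i|$, the points $b$, $b_*$, $y(\tau)$ are within $\tau\bar w$ of each other. Hence
\begin{equation}\label{mirror}
\|\Psi_j-\Psi_j^*\|_\tau\le\frac{C}{\sqrt{\gamma\tau}}\Big(\bar w\,|n-n_*|+\frac{|(b-b_*)\cdot n|}{\tau}\Big).
\end{equation}

\subsection{Proofs related to the reverse step}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:sum}}]
At the cost of $\TV(\mu_N,\Gb)$, start the sampler from $\mu_N$. Consider the reverse chains with exact and with learned scores. In both, let a particle arriving at $z$ at index $k-1$ survive with probability
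\[
\min\Big\{1,\frac{\de\mu_{k-1}}{\de(\mu_k\mathsf Q_k)}(z)\Big\},
\]
and otherwise send it to an absorbing state.

Let $m_k$ and $\hat m_k$ be the sub-probability laws of the survivors in the two chains. By induction $m_k\le\mu_k$, and the exact chain loses mass at most $e_k$ in step $k$.

The two Gaussian kicks at $z$ have relative entropy $\frac{\sigma^2}{2}|s_k-s_k^*|^2(z)$, and $\sigma^2\le2\gamma h$. By the chain rule and $m_k\le\mu_k$, the relative entropy of the exact killed path law with respect to the learned one is at most $\es^2$. Pinsker's inequality gives, for every set $A$,
\[
\hat\mu_{k_0}(A)\ge\hat m_{k_0}(A)\ge m_{k_0}(A)-\es\ge\mu_{k_0}(A)-\sum_ke_k-\es .\qedhere
\]
\end{proof}

Let $H_m$ be the Hermite tensors, defined by $e^{t\cdot\xi-|t|^2/2}=\sum_m t^{\otimes m}:H_m(\xi)/m!$. For a signed measure $P$ with coefficients $c_m=\int H_m\de P$, let $\Rem(P)$ be the total variation norm of
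\[
P-\sum_{m=0}^3\frac{c_m:H_m}{m!}\,\nu .
\]
This is a seminorm in $P$.

\begin{lemma}\label{l:herm}
Let $y\in\R^d$ and $0\le\alpha\le1$. The law $P=\mathcal N(\alpha y,(1-\alpha^2)I_d)$ has coefficients $\alpha^mH_m(y)$, and $\Rem(P)\le C\alpha^4(|y|^2+d)^2$. Also $\Rem(\mathcal N(y,I_d))\le C|y|^4$.
\end{lemma}

\begin{proof}
The coefficients follow from the generating function. The term of degree $m$ has squared $L^2(\nu)$ norm $|c_m|^2/m!$. With $t=\alpha_0^2=1/(2|y|^2+2d)$, Mehler's formula gives
\[
\sum_m t^m|H_m(y)|^2/m!=(1-t^2)^{-d/2}e^{t|y|^2/(1+t)}\le C .
\]
So that term has norm at most $C(\alpha/\alpha_0)^m$. If $\alpha\le\alpha_0/2$, sum over $m\ge4$. Otherwise apply the triangle inequality to $P$ and the four subtracted terms. For $\mathcal N(y,I_d)$ the coefficients are $y^{\otimes m}$, and the same two arguments apply for $|y|\le1$ and $|y|>1$.
\end{proof}

For a tensor $c$, let $[c]$ be the largest Hilbert--Schmidt norm among $c$ and its iterated partial traces. By Cauchy--Schwarz, any contraction of $c\otimes c'\otimes\cdots$ has norm at most $[c][c']\cdots$. For $m\le4$, $H_m(y)$ is a bounded combination of products of $y$ and $I_d$, so $[H_m(y)]\le C(|y|^2+d)^{m/2}$.

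\begin{proof}[\textbf{Proof of Proposition~\ref{p:step}}]
Write $p=g_{k-1}\circ\Phi_h$, $q=g_k=Op$, $\theta=\sigma/a$ and $\partial=\theta\nabla_v$. For $z$ with $q(z)>0$, let $P_z$ be the law with density $p(x,av+\sigma\xi)/q(z)$ with respect to $\nu$. For bounded $\varphi$,
\begin{equation}\label{ibp}
\int\varphi(x,av+\sigma\xi)H_m(\xi)\,\nu(\!\de\xi)=\partial^mO\varphi(z).
\end{equation}
Thus $P_z$ has coefficients $c_m=\partial^mq/q$.

Let $z\sim q\Gb$. If $\xi\sim P_z$, then $(x,av+\sigma\xi)$ has law $p\Gb$. After the velocity flip, the exact-score sampler makes the same update with
\[
\xi\sim\hat P_z=\mathcal N\big(c_1,(1+\theta^2)I_d\big).
\]
The flight is a bijection, so $e_k$ is the distance between the two resulting laws.

\emph{Step 1: decomposition over scales.}
Fix $z$; expectations in Steps 1 and 2 are over the noises. Let
\[
F_j=g_{k-j}(\Psi_j)/q(z),\qquad\bar F_j=\E[F_j\mid\Psi_j^0].
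\]
Define
\[
\Delta_j=\E[F_{2j}-\bar F_{2j}\mid\Psi_j^0]\quad(j=2,4,\dots,J/2),\qquad\Delta_J=\bar F_J .
\]
The free chain is Markov, so $\E[\bar F_{2j}\mid\xi_0,\dots,\xi_{j-1}]$ is a function of $\Psi_j^0$. Together with \eqref{mart}, this gives $\E[\Delta_j\mid\xi_0]=\E[\bar F_j-\bar F_{2j}\mid\xi_0]$ for $j<J$. Also $\bar F_2=F_2$, because $\Psi_2^0$ determines $\xi_0$ and $\xi_1$. Hence $\sum_j\E[\Delta_j\mid\xi_0]=F_1$, which is the density of $P_z$.

Given $\Psi_j^0$, the law of $\xi_0$ is $\mathcal N(\alpha_jY_j,(1-\alpha_j^2)I_d)$, where $Y_j\sim\nu$ is a function of $\Psi_j^0$. In each coordinate, the covariances of $\xi_0$ with $y(\tau)$ and $w_{j-1}$ are at most $\sigma\tau$ and $\sigma$. So Lemma~\ref{l:free} gives $\alpha_j^2\le C/j$. We have obtained the signed mixture
\begin{equation}\label{mixt}
P_z=\sum_{j=2,4,\dots,J}\E\Big[\Delta_j\,\mathcal N\big(\alpha_jY_j,(1-\alpha_j^2)I_d\big)\Big].
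\end{equation}

\emph{Step 2: size of the coefficients.}
Put
\[
\beta_j=\E|\Delta_j|,\qquad\Theta^4=\sum_jj^{-2}\beta_j,\qquad\ell=D+\log_+(1/q),\qquad\lambda=\sqrt\ell\,\Theta .
\]
Since $\beta_j\le2$ and $\beta_J=1$, we have $N^{-2}\le J^{-2}\le\Theta^4\le1$. For $1\le m\le4$, splitting the dyadic sum at $j=\Theta^{-2}$ gives
\[
\sum_jj^{-m/2}\beta_j\le\Theta^{m-4}\Theta^4+C\Theta^m\le C\Theta^m .
\]
Since $|\Delta_j|\le M/q$, splitting at $|Y_j|^2=C\ell$ gives
\[
\E\big[|\Delta_j|(|Y_j|^2+d)^{m/2}\big]\le C\ell^{m/2}(\beta_j+N^{-2}).
\]
By \eqref{mixt} and Lemma~\ref{l:herm}, it follows that
\begin{equation}\label{coef}
[c_m]\le C\lambda^m\quad(1\le m\le4),\qquad\Rem(P_z)\le C\lambda^4 .
\end{equation}

The law $\hat P_z$ is the mixture of $\mathcal N(c_1+\theta\zeta,I_d)$ over $\zeta\sim\nu$, and $\theta^2d\le Cd/J\le C\lambda^2$. Hence $\Rem(\hat P_z)\le C\lambda^4$. Its coefficients are $\hat c_m=\E(c_1+\theta\zeta)^{\otimes m}$, and they agree with $c_m$ for $m=0,1$.

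\emph{Step 3: integration by parts.}
For $|\varphi|\le1$, \eqref{ibp} shows that the two expectations of $\varphi(x,av+\sigma\xi)$ differ by
\[
\sum_{m=2}^3\frac1{m!}\int q\,(c_m-\hat c_m):\partial^mO\varphi\de\Gb+O\Big(\int\lambda^4q\de\Gb\Big).
\]
Integrate by parts in $v$, twice for $m=2$ and once for $m=3$. The position is fixed, so no boundary term appears. The remaining test factors satisfy $|O\varphi|\le1$ and, by Bessel's inequality, $|\partial^2O\varphi|\le\sqrt2$.

The adjoint of $\partial$ is $-\partial+\theta v$, and
\[
\partial q=qc_1,\qquad\partial c_m=c_{m+1}-c_m\otimes c_1,\qquad\partial(\theta v)=\theta^2I_d .
\]
Give $c_m$ weight $m$, $\theta v$ weight $1$, and $\theta^2I_d$ weight $2$. Each integration by parts raises the weight by one. So the test factors are paired with $q$ times boundedly many contractions of total weight $4$. By \eqref{coef},
\[
e_k\le C\int(\lambda^4+\theta^4|v|^4)\,q\de\Gb .
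\]

Since $q\le M$, we have $\int|v|^4q\de\Gb\le CD^2$, while $\theta^4\le CJ^{-2}$. On $\{q\ge N^{-2}\}$ we have $\ell\le3D$, and the complement contributes at most $CD^2N^{-2}$. Finally, $\int\beta_jq\de\Gb\le2\,\Xi_{k,2j}$ for $j<J$, because conditional expectation is an $L^1$ contraction. This proves the claim.
\end{proof}

\subsection{Convex domains}

We use two consequences of the Brunn--Minkowski inequality \cite{schneider}.
\begin{itemize}
\item The function $t\mapsto|G\cap(G-tu)|$ is log-concave, with right derivative $-\int_{\partial G}(u\cdot n)_+\de b$ at $0$.
\item If $G$ is smooth with Weingarten map $W\succeq0$, then $\int_{\partial G}\operatorname{tr}W\de b\le\Lambda^2|G|$. This is Minkowski's quadratic inequality.
\end{itemize}
Related estimates on short billiard flights appear in \cite{lpst}.

\begin{proof}[\textbf{Proof of Proposition~\ref{p:cvx}}]
The $w_i$ are independent of $x$ and have covariances $a^{|i-l|}I_d$. So the mean velocity $u=(y(\tau)-x)/\tau$ has law $\mathcal N(0,s^2I_d)$ with $e^{-\gamma\tau}\le s^2\le1$.

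\emph{Step 1: the free endpoint predicts the number of collisions.}
Let $\chi_t$ count the collisions in $[0,t]$. By \eqref{flux}, $\E\chi_\tau=\tau\Lambda/\sqrt{2\pi}$. Put $f(u)=|G|^{-1}\int_{\partial G}(u\cdot n)_+\de b$. Then $\E f=s\Lambda/\sqrt{2\pi}$ and $\E f^2\le\Lambda^2$. Log-concavity gives
\[
\Prob(y(\tau)\notin G)\ge\E\big[1-e^{-\tau f(u)}\big]\ge\frac{s\tau\Lambda}{\sqrt{2\pi}}-\tau^2\Lambda^2 .
\]
Since $\chi_\tau-I\{y(\tau)\notin G\}$ is a nonnegative integer, Markov's inequality yields
\[
\Prob\big(\chi_\tau\ne I\{y(\tau)\notin G\}\big)\le\tau^2\Lambda(\Lambda+\gamma).
\]
The same estimate at time $2\tau$ bounds $\Prob(\chi_{2\tau}\ge2)$.

Let $\mathcal A=\{\chi_\tau=1,\ y(\tau)\notin G\}$. Convexity gives
\[
0\le(b-b_*)\cdot n\le(b-b_*)\cdot(n-n_*).
\]
With the choice \eqref{psi}, the estimates \eqref{lip1}, \eqref{next} and \eqref{mirror} therefore imply
\begin{equation}\label{red}
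\frac{\Xi_{k,j}}{M}\le C\tau^2\Lambda(\Lambda+\gamma)+C\,\E\Big[I_{\mathcal A}\min\Big\{1,\frac{\bar w\,|n-n_*|}{\sqrt{\gamma\tau}}\Big\}\Big].
\end{equation}

\emph{Step 2: change of variables to the collision point.}
Gaussian regression on $u$ gives
\[
y(t)=x+\phi(t)u+\beta(t),
\]
where $\phi$ is deterministic with $1/e\le\phi'\le e$, and $\beta$ is centred, isotropic and independent of $u$. In each coordinate, $\operatorname{Var}(w_i-u)\le2\gamma\tau$. Hence $\operatorname{Var}\beta'(t)\le2\gamma\tau$ and $\operatorname{Var}\beta(t)\le2\gamma\tau^3$.

For fixed $(w_i)$, parametrize $x$ by the time $t$ and the place $b$ of the collision. By the area formula, integration over $\mathcal A$ is dominated by integration against
\[
|G|^{-1}(y'(t)\cdot n(b))_+\de b\de t .
\]

First consider the part where $\phi'u\cdot n\le|\beta'\cdot n|$. There the weight $(y'\cdot n)_+$ is at most $2|\beta'\cdot n|$, and it vanishes unless $|u\cdot n|\le e|\beta'\cdot n|$. By independence its expectation is at most $C\E|\beta'\cdot n|^2\le C\gamma\tau$. This part contributes at most $C\gamma\Lambda\tau^2$ to \eqref{red}.

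Elsewhere the weight is at most $2e(u\cdot n)_+$. Let $n_u(x')$ be the normal at the point where the line $x'+\R u$ leaves $G$. Then $n=n_u(b)$. The chord lies on the line $b-\beta(t)+\R u$, so $n_*=n_u(b-\beta(t))$. This part contributes at most
\begin{equation}\label{rest}
\frac{C}{|G|\sqrt{\gamma\tau}}\int_0^\tau\E\big[\bar w\,\mathcal I(u,\beta(t))\big]\de t,
\end{equation}
where
\[
\mathcal I(u,\beta)=\int_{\partial G}(u\cdot n)_+\,|n_u(b)-n_u(b-\beta)|\de b .
\]
The integrand is taken to be zero if either line misses $G$.

\emph{Step 3: variation of the normal.}
Let $\Omega$ be the projection of $G$ onto $u^\perp$. The projection maps $(u\cdot n)_+\de b$ to $|u|$ times Lebesgue measure on $\Omega$.

Suppose first that $G$ is smooth, and set $Wn=0$. Translating a line in direction $\beta$ moves its exit point with velocity $\beta-\frac{\beta\cdot n}{u\cdot n}u$. As $\Omega$ is convex, integration along segments gives
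\[
\mathcal I(u,\beta)\le|u|\int_\Omega|\partial_\beta n_u|\le\int_{\partial G}\big(|u\cdot n|\,|W\beta|+|\beta\cdot n|\,|Wu|\big)\de b .
\]
Now use $\E\bar w^2\le4d$, Cauchy--Schwarz, the independence of $u$ and $\beta$, and $\|W\|_{\mathrm{HS}}\le\operatorname{tr}W$. Minkowski's inequality gives
\[
\E\big[\bar w\,\mathcal I(u,\beta(t))\big]\le C\sqrt{d\gamma\tau^3}\,\Lambda^2|G| .
\]

For general $G$, approximate from outside by smooth convex bodies. The exit normals converge almost everywhere on $\Omega$, and volume and surface area converge. Fatou's lemma, applied to $\mathcal I$ written as an integral over $\Omega$, preserves the last bound. So \eqref{rest} is at most $C\sqrt d\,\Lambda^2\tau^2$.
\end{proof}

\subsection{Domains of bounded curvature}

Let $L=C_0\sqrt D$ with a large absolute constant $C_0\ge20$, and let $c_*=C_0^{-4}$. Let $J\ge2$ be the largest power of two with $t_*:=Jh\le c_*/\Gamma$. Then $t_*\ge c/\Gamma$ and $\kappa^2L^4t_*\log N\le\gamma$. In particular,
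\begin{equation}\label{small}
\kappa L^2\tau\le\sqrt{\gamma\tau}\quad\text{for }\tau\le t_*,\qquad\kappa Lt_*\le1/20 .
\end{equation}
Near $\partial G$, let $v_\perp=-v\cdot\nabla r(x)$ be the speed towards the wall. The next lemma shows that the forward chain cannot concentrate near the wall, however large $M$ is.

\begin{lemma}\label{l:layer}
For $k>k_0$, $h\le\tau\le t_*$ and $\sqrt{\gamma h}\le u\le4L$,
\[
\mu_k\big(r\le2\tau u,\ |v_\perp|\le u\big)\le C\min\Big\{\frac{\tau u^2}{\gamma t_*^2},\frac{\tau u}{\sqrt{\gamma t_*^3}}\Big\}+CN^{-2}.
\]
\end{lemma}

\begin{proof}
Since $\mu_i\le M\Gb$, all speeds $|V_i|$, $i\le N$, are at most $L$ outside an event of probability $N^{-2}$. Condition on $Z_{k-J}$. Only the case $r(X_{k-J})\le9Lt_*$ contributes. In that case the path stays in $\{r<1/\kappa\}$ up to index $k$, as long as its speed is at most $L$.

Multiply $r(X)$ and $V\cdot\nabla r(X)$ by a sign that flips at each collision, and call the results $\tilde r$ and $\tilde u$. During a flight, $\tilde r'=\tilde u$. The function $\tilde u$ is continuous across collisions and $\kappa L^2$-Lipschitz in time. At the grid points, therefore,
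\[
\tilde r_i=\tilde r_{i-1}+h\tilde u_{i-1}+h\epsilon_i,\qquad
\tilde u_i=a(\tilde u_{i-1}+\epsilon_i')+\sigma\eta_i .
\]
Here $\epsilon_i$ and $\epsilon_i'$ are determined before $\zeta_i$ is drawn, and are at most $\kappa L^2h$ in modulus. The variable $\eta_i=\pm\nabla r(X_i)\cdot\zeta_i$ is standard normal given the past.

Put $\epsilon_{k-J}=0$, $\hat r_i=\tilde r_i+h\tilde u_i$ and $\hat u_i=\tilde u_i+\epsilon_i$. Then
\[
\hat u_i=a\hat u_{i-1}+\sigma(\eta_i+\vartheta_i),\qquad\hat r_i=\hat r_{i-1}+h\hat u_i,
\]
with the predictable shift $\vartheta_i=(a\epsilon_i'+\epsilon_i-a\epsilon_{i-1})/\sigma$. If a speed exceeds $L$, continue this recursion with $\vartheta_i=0$ and fresh Gaussian noise. In all cases,
\[
\sum_i\vartheta_i^2\le C\kappa^2L^4t_*/\gamma\le C/\log N .
\]

Let $\Prob_0$ be the Girsanov measure under which the $\eta_i+\vartheta_i$ are independent standard normals. H\"older's inequality with exponent $2\log N$ gives, for every event $A$,
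\[
\Prob(A)\le C\,\Prob_0(A)^{1-1/(2\log N)}\le C\big(\Prob_0(A)+N^{-2}\big).
\]
Under $\Prob_0$, the pair $(\hat r_k,\hat u_k)$ is Gaussian with covariance $\Sigma_J$. When all speeds are at most $L$, the event in the lemma implies $|\hat r_k|\le3\tau u$ and, by \eqref{small}, $|\hat u_k|\le2u$. Lemma~\ref{l:free} bounds the joint density by $C/(\gamma t_*^2)$ and the density of $\hat r_k$ by $C/\sqrt{\gamma t_*^3}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:reg}}]
Put $\omega=L\sqrt{\gamma\tau}\le L$. Call the noise \emph{tame} if $|v|\le L$ and $|w_i-v|\le\omega$ for all $i<2j$. The coordinates of $w_i-v$ are centred with variance at most $4\gamma\tau$. For large $C_0$, tameness therefore fails with probability at most $(MN^2)^{-1}$.

Define a weight $\mathsf m(z)\in[0,1]$ as follows. It is zero if $|v|>L$, or $r(x)\ge1/\kappa$, or $r(x)>2\tau\max\{|v_\perp|,4\omega\}$. Otherwise,
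\[
\mathsf m=1\ \text{ if }|v_\perp|\le4\omega,\qquad
\mathsf m=\min\Big\{1,\frac{C_1\kappa L^4\tau}{|v_\perp|}\Big\}\ \text{ if }|v_\perp|>4\omega,
\]
with a large absolute constant $C_1$. Use \eqref{psi} where $\mathsf m<1$, and $\psi=0$ where $\mathsf m=1$.

\emph{Step 1: transversal collisions.}
Suppose that the noise is tame, $\mathsf m(z)<1$, and a collision occurs in $[0,\tau]$. All speeds are at most $2L$, so by \eqref{small} both paths stay in $\{|r|<1/\kappa\}$ during $[0,2\tau]$. So does the chord $x+t(y(\tau)-x)/\tau$, $0\le t\le\tau$. Along the free path and along the chord,
\[
\Big|\frac{\de r}{\de t}+v_\perp\Big|\le\omega+4\kappa L^2\tau\le2\omega .
\]
A collision thus forces $r(x)\le2\tau\max\{|v_\perp|,4\omega\}$. Since $\mathsf m<1$, we get $|v_\perp|>4\omega$, and then $v_\perp>4\omega$. Hence $r$ decreases at rate at least $v_\perp/2$ along both curves, and $y(\tau)\notin G$.

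The reflection sends $\nabla r(b)$ to $-\nabla r(b)$. After it, the same estimate gives $|\!\de r/\!\de t-v_\perp|\le2\omega$ along the confined path. So there is no second collision in $[0,2\tau]$.

The free path and the chord are within $2\omega\tau$ of each other at equal times. Their exit times therefore differ by at most $4\omega\tau/v_\perp$, and
\[
|b-b_*|\le CL\omega\tau/v_\perp .
\]
By $\kappa$-regularity, $|n-n_*|\le\kappa|b-b_*|$ and $|(b-b_*)\cdot n|\le\kappa|b-b_*|^2$. For large $C_1$, \eqref{mirror} now gives
\[
\sqrt D\,\|\Psi_j-\Psi_j^*\|_\tau\le C\kappa L^4\tau/v_\perp\le\mathsf m(z).
\]

\emph{Step 2: averaging.}
The conclusions of Step 1 about $[0,\tau]$ use tameness only for $i<j$. In that situation a further collision in $(\tau,2\tau]$ requires tameness to fail. Hence \eqref{lip2}, \eqref{next} and \eqref{mart} give
\[
\Xi_{k,j}\le C\,\E\big[\mathsf m(z)\,g_{k-j}(\Psi_j)\big]+CN^{-2}=C\int\mathsf m\de\mu_k+CN^{-2}.
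\]
By the first bound in Lemma~\ref{l:layer}, the region $|v_\perp|\le4\omega$ contributes at most $CL^2\tau^2/t_*^2+CN^{-2}$. By the second bound, a dyadic shell $u/2<|v_\perp|\le u$ with $8\omega\le u\le2L$ contributes at most
\[
C\,\frac{\kappa L^4\tau}{u}\cdot\frac{\tau u}{\sqrt{\gamma t_*^3}}+CN^{-2}\le\frac{CL^2\tau^2}{t_*^2}+CN^{-2}.
\]
There are at most $C\log N$ shells, because $\gamma\tau\ge1/N$. Since $N^{-1}\le\tau/t_*$, the claim follows.
\end{proof}

\subsection{Convergence of the forward chain to equilibrium}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:mix}}]
We work with mean-zero functions in $L^2(\Gb)$. Let $\Pi$ be the average over $v$, let $g^\perp=g-\Pi g$, and let $A$ be the skew-adjoint generator of $g\mapsto g\circ\Phi_t$. Let $\phi_g$ solve the Neumann problem $-\Delta\phi_g=\Pi g$, and put
\[
\mathcal E(g)=\langle g,v\cdot\nabla\phi_g\rangle .
\]
Then $|\mathcal E(g)|\le R_G\|g\|\,\|g^\perp\|$ and $\mathcal E(Og)=a\,\mathcal E(g)$.

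\emph{Step 1: evolution along a flight.}
For $\phi\in H^2(G)$ with zero normal derivative, $A(v\cdot\nabla\phi)=v^\top\nabla^2\phi\,v$. To see this, approximate $\nabla\phi$ in $H^1$ by smooth fields $F$. By \eqref{flux}, the expected total jump of $v\cdot F$ at collisions is proportional to $\int_{\partial G}|F\cdot n|\de b$, which tends to zero.

For $g$ in the domain of $A$, it follows that
\[
\langle Ag,v\cdot\nabla\phi_g\rangle\ge\|\Pi g\|^2-\sqrt2H_G\|\Pi g\|\,\|g^\perp\|,
\]
\[
\|\nabla\phi_{Ag}\|^2=\langle Ag,\phi_{Ag}\rangle=-\langle g,v\cdot\nabla\phi_{Ag}\rangle\le\|g^\perp\|\,\|\nabla\phi_{Ag}\| .
\]
The second line gives $\langle g,v\cdot\nabla\phi_{Ag}\rangle\ge-\|g^\perp\|^2$. Integrating along the flow and using density, we obtain for all $g$
\begin{equation}\label{flight}
\mathcal E(g\circ\Phi_h)-\mathcal E(g)\ge\frac h2\|g\|^2-(H_G^2+2)\int_0^h\|(g\circ\Phi_t)^\perp\|^2\de t .
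\end{equation}

\emph{Step 2: control between grid points.}
Let $\epsilon=\|g^\perp\|+\|(g\circ\Phi_h)^\perp\|$. We claim that
\begin{equation}\label{between}
\|(g\circ\Phi_t)^\perp\|\le C\sqrt d\,\epsilon,\qquad0\le t\le h .
\end{equation}
Put $\psi=\Pi g$. Let $\mathsf U_s$ be the unitary group of the unit-speed billiard flow, and let $\varpi(s)=\|\mathsf U_s\psi-\psi\|$. This function is even and subadditive.

The function $\psi\circ\Phi_h$ is within $\epsilon$ of a function of $x$ alone. So for independent copies $\varrho,\varrho'$ of $|v|$,
\[
\E\,\varpi\big(h(\varrho-\varrho')\big)^2\le4\epsilon^2 .
\]
By Stirling's formula, $\varrho$ has density at least $c$ on $[\sqrt d,\sqrt d+2]$. Hence $\varrho-\varrho'$ has density at least $c$ on $[-1,1]$. Averaging $\varpi(s)\le\varpi(s')+\varpi(s-s')$ over $s'\in[0,h]$ gives $\varpi(s)\le C\epsilon$ on $[0,h]$. By subadditivity, $\varpi(t\varrho)\le C(1+\varrho)\epsilon$ for $t\le h$. Thus $\|\psi\circ\Phi_t-\psi\|\le C\sqrt d\,\epsilon$, which implies \eqref{between}.

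\emph{Step 3: summation.}
For any mean-zero $f_0$, let $f_k=O(f_{k-1}\circ\Phi_h)$ and $m_k=\|(f_{k-1}\circ\Phi_h)^\perp\|$. Then $\|f_k\|$ is nonincreasing, $\|f_k^\perp\|\le m_k$, and $\sigma^2\sum_km_k^2\le\|f_0\|^2$. For $k\ge1$, \eqref{flight} and \eqref{between} give
\begin{align*}
\mathcal E(f_{k+1})-\mathcal E(f_k)&\ge\frac h2\|f_k\|^2-Cdh(1+H_G^2)(m_k^2+m_{k+1}^2)-\gamma hR_G\|f_k\|m_{k+1}\\
&\ge\frac h4\|f_k\|^2-C\gamma h\,t_{\mathrm{mix}}(m_k^2+m_{k+1}^2).
\end{align*}
Sum over $1\le k\le l$, and use $\sigma^2\ge c\gamma h$ and $R_G\le t_{\mathrm{mix}}$. This yields $lh\|f_l\|^2\le Ct_{\mathrm{mix}}\|f_0\|^2$.

Since $h\le t_{\mathrm{mix}}$, iteration gives $\|f_N\|\le Ce^{-cT/t_{\mathrm{mix}}}\|f_0\|$. By \eqref{rec} we may take $f_k=g_k-1$, and $\|g_0-1\|^2\le M$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. arXiv:2209.11215.
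\bibitem{conforti} G.~Conforti, A.~Durmus, and M.~Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240.
\bibitem{cfs} I.~P. Cornfeld, S.~V. Fomin, and Ya.~G. Sinai. \emph{Ergodic Theory}. Springer, 1982.
\bibitem{dr} A.~Debussche and M.~Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \emph{Probab. Theory Related Fields}, 158, 2014.
\bibitem{dockhorn} T.~Dockhorn, A.~Vahdat, and K.~Kreis. Score-based generative modeling with critically-damped Langevin diffusion. \emph{ICLR}, 2022.
\bibitem{dms} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 2015.
\bibitem{dfz} H.~Du, Q.~Feng, and L.~Zhu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics with specular reflection. arXiv:2608.17022.
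\bibitem{el} A.~Eberle and F.~L\"orler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.
\bibitem{fishman} N.~Fishman, L.~Klarner, V.~De~Bortoli, E.~Mathieu, and M.~Hutchinson. Diffusion models for constrained domains. \emph{TMLR}, 2023.
\bibitem{fp} N.~Fournier and J.~Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli}, 16, 2010.
\bibitem{grisvard} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{holk1} A.~Holk, C.~Strauch, and L.~Trottner. Statistical guarantees for denoising reflected diffusion models. arXiv:2411.01563.
\bibitem{holk2} A.~Holk, C.~Strauch, and L.~Trottner. Reflected diffusion models adapt to low-dimensional data. arXiv:2603.24495.
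\bibitem{kong} L.~Kong, Y.~Zhu, and M.~Tao. Enabling denoising score matching type training for manifold diffusion model via momentum and splitting. arXiv:2612.02640.
\bibitem{lst} B.~Leimkuhler, A.~Sharma, and M.~V. Tretyakov. Numerical integrators for confined Langevin dynamics. arXiv:2404.16584.
\bibitem{liyan} G.~Li and Y.~Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.
\bibitem{lpst} Y.~P. Liu, R.~Peng, A.~Stepin, and C.~Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
\bibitem{lou} A.~Lou and S.~Ermon. Reflected diffusion models. \emph{ICML}, 2023.
\bibitem{ns} A.~Nordenh\"og and A.~Sharma. Score-based constrained generative modeling via Langevin diffusions with boundary conditions. arXiv:2510.23985.
\bibitem{pw} L.~E. Payne and H.~F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.}, 5, 1960.
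\bibitem{rw} X.~Ros-Oton and M.~Weidner. Optimal regularity for kinetic Fokker--Planck equations in domains. Preprint, 2025.
\bibitem{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{strasman} S.~Strasman, S.~Surendran, C.~Boyer, S.~Le~Corff, V.~Lemaire, and A.~Ocello. Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419.
\bibitem{xu} X.~Xu, Z.~Zhang, Y.~Nakahira, G.~Qu, and Y.~Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499.
\end{thebibliography}
\end{document}
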